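\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bias}{\operatorname{bias}}

\title{Snell envelope with multiplicative criteria:\\
permanental weights and the cost of selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the selection step of a particle mesh affects the high bias of the
Snell envelope estimator, over all nonnegative, conditionally unbiased mesh weights.
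The model is a stationary Brownian motion on the $d$-dimensional torus, with $n$
exercise dates in unit time, bounded Lipschitz gains, and criteria $e^{-V/n}$ for a
fixed Lipschitz function $V\geq0$. With $N$ independent paths, the worst-case bias
can be made to vanish if and only if $N/N_*\to\infty$, where $N_*$ is $1$, $\log n$
or $n^{d/2-1}$ for $d=1$, $d=2$ or $d\geq3$. With selection and $V\not\equiv0$, the
critical size is $n^{d/2}$, up to a power of $\log n$. The upper bounds come from
weights given by ratios of permanents. Their estimator is the exact value for a
stopper who knows the unlabelled particle positions in advance. Without selection,
a localized version reaches the critical size at expected cost $O(nN)$. For a general
chain whose transition densities are comparable within a factor $h$, with gains and
criteria at most one, the unlocalized version has mean square error at most $8h/N$
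at every horizon.
\end{abstract}

\noindent{\bf Key-words:} Snell envelope, stochastic mesh, particle model, selection,
permanent, enlargement of filtration.

\section{Introduction}

Consider a Markov chain $(X_k)_{0\leq k\leq n}$ with initial law $\eta_0$ and
transitions $M_k$, gain functions $0\leq f_k\leq1$, and criteria $0<G_k\leq1$. The
largest value of $\E(f_\tau(X_\tau)\prod_{k<\tau}G_k(X_k))$ over stopping times
$\tau$ is $\eta_0(v_0)$, where the Snell envelope $(v_k)$ is given by
\begin{equation}\label{snell}
v_n=f_n,\qquad v_k=f_k\vee Q_{k+1}(v_{k+1}),\qquad
Q_{k+1}(x,dy):=G_k(x)M_{k+1}(x,dy).
\end{equation}
Del Moral, Hu and Oudjane~\cite{DHO} solve this recursion on a random mesh
$\Xi_k=\{\xi^1_k,\dots,\xi^N_k\}$. In the method of Broadie and
Glasserman~\cite{BG} (see also~\cite{DHOR}), the mesh consists of independent paths.
In~\cite{DHO} there is a selection step: a particle at $x$ is kept with probability
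$\epsilon G_k(x)$, and otherwise replaced by a copy drawn from the population.
The estimator converges at rate $N^{-1/2}$ and is high biased.

The proof of the high bias uses very little about the weights. Let $(\Fa_k)$ be the
filtration of the particle system. We call \emph{unbiased weights} any nonnegative
$\Fa_{k+1}$-measurable matrices $W_{k+1}$ on $\Xi_k\times\Xi_{k+1}$ such that
\begin{equation}\label{unb}
\E\big(W_{k+1}(\phi)(\xi^i_k)\,|\,\Fa_k\big)=Q_{k+1}(\phi)(\xi^i_k)
\end{equation}
for all $i$, $k$ and all bounded measurable $\phi$. They may depend on the gains. Put
\begin{equation}\label{mesh}
\widehat v_n=f_n,\qquad \widehat v_k=f_k\vee W_{k+1}(\widehat v_{k+1}),\qquad
\bias(W,f):=\E\big((\widehat v_0-v_0)(\xi^1_0)\big).
\end{equation}
Jensen's inequality gives $\bias(W,f)\geq0$, as in~\cite{BG,DHO}.

Neither the weights nor the error bounds of~\cite{DHO} involve $\epsilon$. This leaves
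a natural question: \emph{what does selection do to the high bias?} To separate the
effect of selection from that of a particular formula, we ask how many particles the
best unbiased weights need, with and without it.

We answer this in the following \emph{Brownian model}. The state space is the torus
$\mathbb R^d/\mathbb Z^d$, the law $\eta_0$ is uniform, $n\geq3$, and
$$
X_{k+1}=X_k+n^{-1/2}Z_{k+1},\qquad G_k=G=e^{-V/n}.
$$
The $Z_k$ are independent standard Gaussian vectors, and $V\geq0$ is a fixed Lipschitz
function. The gains range over the class $\La$ of sequences of $1$-Lipschitz functions
with values in $[0,1]$. Selection is performed with $\epsilon=1$. As $n\to\infty$, the
number of particles needed for the bias to vanish uniformly on $\La$ has the following
critical orders.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\geq3$\\ \hline
without selection (denoted by $N_*$) & $1$ & $\log n$ & $n^{d/2-1}$\\
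with selection, $V\not\equiv0$ (up to a power of $\log n$) & $n^{1/2}$ & $n$ & $n^{d/2}$
\end{tabular}
\end{center}
The first line is exact: $N/N_*\to\infty$ is necessary and sufficient. For $d\geq3$
and $2N_*\leq N\leq cn^{d/2}$, we also show that the best worst-case bias is of order
$\sqrt{N_*/N}$, up to a factor $\log(N/N_*)$.

The two lines have simple meanings. Without selection, it is enough that a path meets
many others \emph{during its lifetime}. With selection, a particle needs a neighbour
\emph{at the date when it is rejected}. Otherwise the mesh has a dead end there, and
the backward recursion collects the gain just before the loss.

Meshes with a growing number of dates have been studied by Kusuoka and
Morimoto~\cite{KM} and by Belomestny, Kaledin and Schoenmakers~\cite{BKS}, for more
general diffusions than ours. The best published estimate that we know of
is~\cite[Proposition~3 and Corollary~4]{BKS}. Apart from the truncation of the state
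space, it is of order $n^{1+d/4}/\sqrt N$, so it requires $N\gg n^{d/2+2}$, and the
algorithm costs $O(nN^2)$. Our scheme requires $N\gg N_*$ and costs $O(nN)$. We know
of no published lower bound valid for all unbiased weights. The cost of selection
also contrasts with the linear theory, where this type of resampling has a continuous
time limit for fixed $N$~\cite{CSSV}.

In Section~2 we compare~(\ref{snell}) with the value for a stopper who is shown the
unlabelled mesh in advance. Bounding a Snell envelope through extra information and
its Doob martingale is the idea of~\cite{Rogers,HK,BSS}. Here the absence of labels
makes the information almost worthless, and no penalty has to be computed.

In Section~3 we show that this value solves~(\ref{mesh}) for weights built from
permanents. The underlying law on matchings is known in particle
tracking~\cite{Chertkov} and as the discrete Schr\"odinger bridge~\cite{PW,HLP}. Its
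use as a mesh appears to be new.

Section~4 contains the upper bounds, including one for general chains that does not
depend on the horizon. Lemma~\ref{clones} adapts the ``blanket'' or ``clone'' argument
from the theory of privacy by shuffling~\cite{BBGN,FMT}. Lemma~\ref{track} shows that
a particle cannot be tracked for much longer than $N_*/N$ units of time, or one step
if that is longer. For $d\geq2$, Kunisky and Niles-Weed~\cite[Conjecture~1.5]{KNW}
predicted this time scale, up to logarithms, for iterated maximum likelihood matching.
Section~5 contains the lower bounds.

We close with the notation. Kernels and matrices act on functions in the usual way,
and $Q_{k,l}=Q_{k+1}\cdots Q_l$, with $Q_{k,k}=Id$; the same convention applies to
other kernels. The uniform norm is $\|\cdot\|$ and the $L_2$ norm is $\|\cdot\|_2$.
In the Brownian model we write $M$ and $Q$ for the kernels, $|x-y|$ for the distance
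on the torus, and $|B|$ for the volume of a ball. The constants $c,C,c_1,\dots$ are
positive and depend only on $d$ and $V$, and $c,C$ may change from line to line. For
$1\leq i\leq n$ and a ball $B$ of radius $\rho$, we have the standard bounds
\begin{equation}\label{heat}
c\Big(\frac ni\Big)^{d/2}e^{-n|x-y|^2/(2i)}\leq\frac{M^i(x,dy)}{dy}\leq
C\Big(\frac ni\Big)^{d/2},\qquad \|M^i(1_B)\|\leq C\rho\sqrt{\frac ni}.
\end{equation}
Also $\Lip(Q(\phi))\leq\Lip(\phi)+\|\phi\|\Lip(V)/n$. Hence $0\leq v_k\leq1$ and
$\Lip(v_k)\leq C$ for $f\in\La$.

\section{Snell envelope of a tagged particle and change of filtration}

Unless the Brownian model is specified, the state spaces $E_k$ are arbitrary standard
Borel spaces, and $M_k(x,dy)=H_k(x,y)\lambda_k(dy)$ with $H_k>0$. We assume that
$\eta_0$ and the $\lambda_k$ have no atoms, so that the particles of a generation are
almost surely distinct.

The initial particles are independent with law $\eta_0$. Given $\Fa_k$, the particles
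move independently, as follows. Particle $i$ draws a uniform variable $\theta^i_k$ on
$[0,1]$. If $\theta^i_k\leq g_k(\xi^i_k)$, it is \emph{accepted} and is its own parent.
Otherwise it is \emph{rejected}, and picks a parent $j$ with probability proportional
to $G_k(\xi^j_k)$. Then $\xi^i_{k+1}$ is drawn from $M_{k+1}$ at the position of the
parent. In the Brownian model this is done by adding a step $n^{-1/2}Z^i_{k+1}$. The
$\sigma$-field $\Fa_k$ is generated by all the variables used to build generations
$0,\dots,k$. We consider two systems:
$$
g_k=G_k\quad\mbox{(with selection)},\qquad g_k=1\quad\mbox{(without selection)}.
$$
A level $\epsilon>0$ in~\cite{DHO} reduces to the first case on replacing $(G_k,f_k)$
by $(\epsilon G_k,\epsilon^{-k}f_k)$ and rescaling the gains. In the Brownian model
this covers $\epsilon=e^{a/n}$ for fixed $a\leq\min V$, with $V-a$ in place of $V$. In
particular it covers the weakest selection allowed, $\epsilon=1/\|G\|$.

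Let $\gamma^i_k$ be the indicator that particle $i$ is accepted in the first system,
and let $\gamma^i_k=G_k(\xi^i_k)$ in the second. In both cases
\begin{equation}\label{gam}
\E\big(\gamma^i_k\,\phi(\xi^i_{k+1})\,|\,\Fa_k\big)=Q_{k+1}(\phi)(\xi^i_k).
\end{equation}
Put $L_k=\prod_{p<k}\gamma^1_p$. By~(\ref{gam}), the $(\Fa_k)$-Snell envelope of the
gain $L_kf_k(\xi^1_k)$ is $Y_k=L_kv_k(\xi^1_k)$. Its Doob decomposition is
$Y_k=Y_0+S_k-A_k$, where
\begin{gather*}
S_k=\sum_{p<k}L_pD^1_{p+1},\qquad
A_k=\sum_{p<k}L_p\,\big(v_p-Q_{p+1}(v_{p+1})\big)(\xi^1_p),\\
D^i_{k+1}=\gamma^i_k\,v_{k+1}(\xi^i_{k+1})-Q_{k+1}(v_{k+1})(\xi^i_k).
\end{gather*}
Given $\Fa_k$, the variables $D^1_{k+1},\dots,D^N_{k+1}$ are independent and centred.

We now enlarge the filtration. Fix a finite measurable partition of each $E_k$ into
\emph{cells}. For a cell $\Gamma$ of $E_k$, let
$$
\Theta^\Gamma_{k+1}=\{\xi^i_{k+1}:\ \xi^i_k\in\Gamma\}
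$$
be the unordered set of next positions of the particles in $\Gamma$. Let $\Ma_k$ be
generated by $\Xi_0$ and all the sets $\Theta^\Gamma_p$ with $p\leq k$. With a single
cell, $\Ma_k$ is generated by the occupation measures up to time $k$. Define
$$
\Ga_k=\Fa_k\vee\Ma_n,
$$
and let $\widehat Y_k$ be the $(\Ga_k)$-Snell envelope of the same gain
$L_kf_k(\xi^1_k)$.

The dynamics are invariant under relabelling. So the conditional law of the sets
$(\Theta^\Gamma_p)_{p>k+1}$ given $\Fa_{k+1}$ depends only on $\Xi_{k+1}$, which is
$\Ma_{k+1}$-measurable. Consequently, for every integrable $\Fa_{k+1}$-measurable
variable $\psi$,
\begin{equation}\label{local}
\E(\psi\,|\,\Ga_k)=\E(\psi\,|\,\Fa_k\vee\Ma_{k+1}),
\end{equation}
and this variable is again $\Fa_{k+1}$-measurable. This is the reason why local errors
add up in mean square, and not in absolute value.

\begin{lem}\label{robust}
Let $\Delta=\widehat Y_0-Y_0$. Then
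\begin{equation}\label{rob1}
\E(\Delta^2\,|\,\Fa_0)\leq
4\sum_{k<n}\E\big(L_k^2\,\E(D^1_{k+1}\,|\,\Ga_k)^2\,\big|\,\Fa_0\big).
\end{equation}
Moreover, let $U_k=\E(S_n-S_k\,|\,\Ga_k)$, let $J$ be a set of dates containing $0$
and $n$, and let $k^+=\min\{j\in J:j\geq k\}$. Then
\begin{equation}\label{rob2}
\E|\Delta|\leq2\,\E\max_{k\in J}|U_k|+\E\max_{k\leq n}|S_{k^+}-S_k|.
\end{equation}
\end{lem}

\begin{proof}
The gain at time $k$ is at most $Y_0+S_k$. Equality holds at the first time $\tau$
such that $v_\tau(\xi^1_\tau)=f_\tau(\xi^1_\tau)$. If $\widehat\tau$ is an optimal
$(\Ga_k)$-stopping time, it follows that
$$
\E(S_\tau\,|\,\Ga_0)\leq\Delta\leq\E(S_{\widehat\tau}\,|\,\Ga_0).
$$
It therefore suffices to bound $\E(S_\sigma\,|\,\Ga_0)$ uniformly over
$(\Ga_k)$-stopping times $\sigma$.

Put $\bar S_k=\sum_{p<k}L_p\E(D^1_{p+1}\,|\,\Ga_p)$. Since $S-\bar S$ is a
$(\Ga_k)$-martingale, we get $|\Delta|\leq\E(\max_k|\bar S_k|\,|\,\Ga_0)$.
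By~(\ref{local}), $\bar S$ is an $(\Fa_k)$-martingale. The inequalities of Jensen and
Doob give~(\ref{rob1}).

Next, $S+U$ is a $(\Ga_k)$-martingale and $\sigma^+$ is a $(\Ga_k)$-stopping time. Hence
$$
\E(S_\sigma\,|\,\Ga_0)=U_0-\E(U_{\sigma^+}\,|\,\Ga_0)-\E(S_{\sigma^+}-S_\sigma\,|\,\Ga_0),
$$
which gives~(\ref{rob2}).
\end{proof}

\section{A particle approximation scheme with permanental weights}

We now compute $\widehat Y$. Given $\Fa_k$, the next position of the particle at
$x\in\Xi_k$ has density
$$
K_{k+1}(x,y)=g_k(x)H_{k+1}(x,y)+(1-g_k(x))\,
\frac{\sum_{z\in\Xi_k}G_k(z)H_{k+1}(z,y)}{\sum_{z\in\Xi_k}G_k(z)}.
$$
For two finite sets $I,I'$ of equal size, write
$\per(I,I')=\sum_\pi\prod_{x\in I}K_{k+1}(x,\pi(x))$, where the sum runs over the
bijections $\pi:I\to I'$. For $x\in\Xi_k\cap\Gamma$ and $y\in\Theta^\Gamma_{k+1}$, set
$$
\Pi_{k+1}(x,y)=K_{k+1}(x,y)\,
\frac{\per\big((\Xi_k\cap\Gamma)\setminus\{x\},\,\Theta^\Gamma_{k+1}\setminus\{y\}\big)}
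{\per\big(\Xi_k\cap\Gamma,\,\Theta^\Gamma_{k+1}\big)}.
$$
All other entries are zero. The matrix $\Pi_{k+1}$ is doubly stochastic and
$\Ma_{k+1}$-measurable. The \emph{permanental weights} are
\begin{equation}\label{weights}
W_{k+1}(x,y)=\Pi_{k+1}(x,y)\,\frac{G_k(x)H_{k+1}(x,y)}{K_{k+1}(x,y)}.
\end{equation}
Without selection they reduce to $G_k(x)\Pi_{k+1}(x,y)$. If one puts $g_k=0$ and takes
a single cell, then $\Pi_{k+1}=1/N$ and~(\ref{weights}) is the weight of~\cite{DHO}.
Thus~(\ref{weights}) extends that formula from $\epsilon=0$, where the new particles
are conditionally identically distributed, to the systems where they are not.

\begin{prop}\label{insider}
The permanental weights are unbiased, and the solution of~(\ref{mesh}) satisfies
$L_k\widehat v_k(\xi^1_k)=\widehat Y_k$. In particular
$\Delta=(\widehat v_0-v_0)(\xi^1_0)$. Furthermore, for $k\leq l$ and any bounded
$\Ma_n$-measurable function $\phi$ on $\Xi_l$,
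\begin{equation}\label{post}
\E(\phi(\xi^1_l)\,|\,\Ga_k)=\Pi_{k,l}(\phi)(\xi^1_k),\qquad
\E(L_l\phi(\xi^1_l)\,|\,\Ga_k)=L_kW_{k,l}(\phi)(\xi^1_k).
\end{equation}
\end{prop}

\begin{proof}
Condition on $\Fa_k\vee\Ma_{k+1}$. By Bayes' formula, the bijection
$\xi^i_k\mapsto\xi^i_{k+1}$ from $\Xi_k\cap\Gamma$ to $\Theta^\Gamma_{k+1}$ equals $\pi$
with probability proportional to $\prod_xK_{k+1}(x,\pi(x))$. So it sends $x$ to $y$
with probability $\Pi_{k+1}(x,y)$. Given all the moves, a particle that went from $x$
to $y$ was accepted with probability $g_k(x)H_{k+1}(x,y)/K_{k+1}(x,y)$.
With~(\ref{local}), this yields
\begin{equation}\label{onestep}
\begin{split}
\E(\phi(\xi^i_{k+1})\,|\,\Ga_k)&=\Pi_{k+1}(\phi)(\xi^i_k),\\
\E(\gamma^i_k\,\phi(\xi^i_{k+1})\,|\,\Ga_k)&=W_{k+1}(\phi)(\xi^i_k).
\end{split}
\end{equation}
Iteration gives~(\ref{post}), and~(\ref{gam}) gives~(\ref{unb}). Taking
$\phi=\widehat v_{k+1}$ shows that $L_k\widehat v_k(\xi^1_k)$ satisfies the backward
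recursion that defines $\widehat Y_k$.
\end{proof}

Large permanents are expensive, which is why we introduced cells. In the Brownian
model without selection, the \emph{localized scheme} uses the partition of the torus
into cubes of side
$$
s=1\big/\big\lceil\sqrt n\vee N^{1/d}\big\rceil .
$$

\begin{prop}\label{cost}
The localized scheme has expected cost $O(nN)$, if arithmetic operations, Gaussian
draws and evaluations of $H$, $G$ and $f_k$ have unit cost.
\end{prop}

\begin{proof}
At each date, hashing sorts the particles into cubes in expected time $O(N)$. For a
cube with $b$ particles, Ryser's formula gives all the weights in $O(b^42^b)=O(b3^b)$
operations. Since $Ns^d\leq1$, the expected sum of $b3^b$ over the cubes is
$3N(1+2s^d)^{N-1}\leq3e^2N$.
\end{proof}

\section{Convergence analysis}

In this section $\widehat v$ is computed with permanental weights. We begin by
bounding what an unordered sample reveals about one of its members.

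\begin{lem}\label{clones}
Let $\omega,y_2,\dots,y_N$ be independent random variables, and let $y_1$ be a function
of $\omega$. Let $\psi$ be a centred, square integrable function of $\omega$ that
vanishes outside an event $O\in\sigma(\omega)$ of positive probability. Let $\nu$ be
the law of $y_1$ given $O$. If $\mathrm{Law}(y_j)\geq\alpha\nu$ for $m$ indices
$j\geq2$, where $0<\alpha\leq1$, then
$$
\Big\|\E\Big(\psi\,\Big|\,\sum_j\delta_{y_j}\Big)\Big\|_2^2\leq
\frac{\|\psi\|_2^2}{\alpha(m+1)}.
$$
\end{lem}

\begin{proof}
We may assume that each of these $m$ variables is drawn from $\nu$ with probability
$\alpha$, and from a residual law otherwise. Let $I$ consist of the index $1$ and the
indices drawn from $\nu$. Let $\mathcal H$ be generated by $1_O$, $I$,
$(y_j)_{j\notin I}$ and $\sum_{j\in I}\delta_{y_j}$. Given $O$ and $I$, the variables
$(y_j)_{j\in I}$ are independent with law $\nu$. Therefore
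$$
\E(\psi\,|\,\mathcal H)=\frac{1_O}{|I|}\sum_{j\in I}\bar\psi(y_j),\qquad
\bar\psi(y):=\E(\psi\,|\,O,\,y_1=y).
$$
As $\nu(\bar\psi)=0$, the second moment of this variable is
$\PP(O)\nu(\bar\psi^2)\E(1/|I|)\leq\|\psi\|_2^2\,\E(1/|I|)$. Now $|I|-1$ is binomial
with parameters $(m,\alpha)$, so
\begin{equation}\label{binom}
\E(1/|I|)=\frac{1-(1-\alpha)^{m+1}}{\alpha(m+1)}\leq\frac1{\alpha(m+1)}.
\end{equation}
Finally, $\sum_j\delta_{y_j}$ is $\mathcal H$-measurable, and Jensen's inequality
concludes.
\end{proof}

The first consequence uses the density ratio that appears in the main theorem
of~\cite{DHO}. The bound there is a sum over the dates. With permanental weights the
horizon disappears.

\begin{thm}\label{general}
Assume that $H_k(x,y)\leq h\,H_k(x',y)$ for all $k,x,x',y$, and take a single cell.
With or without selection, for all $n$ and $N$,
$$
\E\big((\widehat v_0-v_0)^2(\xi^1_0)\,|\,\Fa_0\big)\leq\frac{8h}N\,v_0(\xi^1_0)
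\leq\frac{8h}N .
$$
\end{thm}

\begin{proof}
Each $K_{k+1}(x,\cdot)$ is a mixture of the densities $H_{k+1}(z,\cdot)$, so any two
of them are comparable within the factor $h$. Apply Lemma~\ref{clones} given $\Fa_k$,
with $\psi=D^1_{k+1}$, $O$ the whole space, $\alpha=1/h$ and $m=N-1$. By~(\ref{local})
and~(\ref{rob1}),
$$
\E(\Delta^2\,|\,\Fa_0)\leq\frac{4h}N\,\E(S_n^2\,|\,\Fa_0).
$$
Since $0\leq Y_k\leq1$ and $\E(Y_{k+1}\,|\,\Fa_k)=Y_k-(A_{k+1}-A_k)$, we have
$$
\E((S_{k+1}-S_k)^2\,|\,\Fa_k)\leq\E(Y_{k+1}^2\,|\,\Fa_k)-Y_k^2+2(A_{k+1}-A_k).
$$
Summing gives $\E(S_n^2\,|\,\Fa_0)\leq\E(Y_n+2A_n\,|\,\Fa_0)\leq2Y_0$.
\end{proof}

In the Brownian model $h$ is exponentially large in $n$. We apply the lemma to the
neighbours of the tagged particle only.

\begin{thm}\label{upsel}
In the Brownian model with selection, and with a single cell, for all $f\in\La$,
$$
\E\big((\widehat v_0-v_0)^2(\xi^1_0)\big)\leq
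C\Big(\frac{n^{d/2}}N+\frac1{\sqrt n}\Big).
$$
\end{thm}

\begin{proof}
Fix $k$ and work conditionally on $\Fa_k$. Write $x,\theta,Z,D$ for
$\xi^1_k,\theta^1_k,Z^1_{k+1},D^1_{k+1}$. Let $m_k$ be the number of other particles
within distance $n^{-1/2}$ of $x$, and let $\bar G$ be the maximum of $G$ on this ball.
We have $|D|\leq1$, and $|D|\leq Cn^{-1/2}(1+|Z|)$ if the particle is accepted.
Rejection has probability at most $C/n$, so $\|D\|_2\leq Cn^{-1/2}$.

For $r\in\{1,2,\dots,\infty\}$, put
$$
O_r=\{\theta\leq G(x),\ |Z|\leq r\}\cup\{\theta>\bar G\}.
$$
Then $\PP(O_r)\geq c$ and $\PP(O_\infty^c)=\bar G-G(x)\leq Cn^{-3/2}$. For a centred
variable $\psi$, set $[\psi]_r=(\psi-\E(\psi\,|\,O_r))1_{O_r}$. This variable is
centred, and $\|\psi-[\psi]_r\|_2\leq C\|\psi1_{O_r^c}\|_2$. Let
$\psi_\infty=[D]_\infty$, $\psi_r=[\psi_\infty]_r$ and $\psi_0=0$. The preceding bounds
and the Gaussian tail give
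$$
\|D-\psi_\infty\|_2^2\leq Cn^{-3/2},\qquad
\|\psi_\infty-\psi_r\|_2\leq Cn^{-1/2}e^{-r^2/8}\quad(r\geq0).
$$

Let $j$ be one of the $m_k$ neighbours. Then $G(\xi^j_k)\geq c\,G(x)$ and
$1-G(\xi^j_k)\geq1-\bar G$. On $\{|z|\leq r\}$, a shift of length at most one
multiplies the standard Gaussian density by at least $e^{-r-1/2}$. Hence the law of
$\xi^j_{k+1}$ is at least $ce^{-r}$ times the law of $\xi^1_{k+1}$ given $O_r$.
Lemma~\ref{clones} applies to $\psi_r-\psi_{r-1}$, which vanishes outside $O_r$. Since
$\sum_re^{r/2-(r-1)^2/8}<\infty$, the triangle inequality yields
$$
\E\big(\E(D\,|\,\Ga_k)^2\,|\,\Fa_k\big)\leq\frac C{n(1+m_k)}+Cn^{-3/2}.
$$

We now remove the conditioning. Consider the independent free walks
$X^j_k=\xi^j_0+n^{-1/2}\sum_{p\leq k}Z^j_p$. Call $j$ intact if
$\theta^j_p\leq e^{-\|V\|/n}$ for all $p<n$. This has probability $e^{-\|V\|}$, is
independent of the walks, and implies $\xi^j=X^j$. On $\{L_k=1\}$ we have
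$\xi^1_k=X^1_k$. On this event, $m_k$ is at least the number of intact $j\geq2$ with
$|X^j_k-X^1_k|\leq n^{-1/2}$. This number is binomial with parameters $N-1$ and
$p\geq cn^{-d/2}$. By~(\ref{binom}), $\E(L_k^2/(1+m_k))\leq Cn^{d/2}/N$. We conclude
with~(\ref{rob1}).
\end{proof}

When $N\ll n^{d/2}$, most particles have no neighbour and the mesh reveals their next
step. Without selection, it still says little about the more distant future, because
the tagged particle is soon confused with others. We measure this by
$$
q_{k,l}=\sum_{y\in\Xi_l}\Pi_{k,l}(\xi^1_k,y)^2\leq1,\qquad\mbox{and we put}\qquad
\kappa=n\wedge\frac N{N_*}.
$$
Note that $N_*\geq1\vee n^{d/2-1}$ and $\sum_{i=1}^n(n/i)^{d/2}\leq CnN_*$.

\begin{lem}\label{track}
Consider the localized scheme with $\kappa\geq2$. For $k<l$ and $a=\kappa(l-k)/n$,
$$
\E\,(q_{k,l}-C_1/a)^+\leq4e^{-c_1a}.
$$
\end{lem}

\begin{proof}
Say that particle $j\geq2$ \emph{meets} particle $1$ at date $p$ if $\xi^1_p$ and
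$\xi^j_p$ lie in the same cube, and both $\xi^1_{p+1}$ and $\xi^j_{p+1}$ are within
$3\sqrt{d/n}$ of its centre. Let $O_j$ be the event that this happens for some
$k\leq p<l$, and let $\Na=\sum_{j\geq2}1_{O_j}$.

We first show that $\Na$ is large. Call a step small if it moves the particle by at
most $2\sqrt{d/n}$. This has probability at least $3/4$. By Hoeffding's inequality,
outside an event of probability $e^{-(l-k)/8}$, at least half the steps of particle $1$
between $k$ and $l$ are small. Condition on such a path. Let $R$ count the dates
$p\in[k,l)$ at which particles $1$ and $j$ lie in the same cube and both make a small
step. Each of these is a meeting. By stationarity and~(\ref{heat}),
$$
\E R\geq\tfrac38(l-k)s^d,\qquad \E R^2\leq(l-k)s^d\,(1+Cs^dnN_*).
$$
We have $\PP(R>0)\geq(\E R)^2/\E R^2$, and
$nNs^d\geq c\,(n\wedge Nn^{1-d/2})\geq c\kappa$. Thus
$$
(N-1)\,\PP(R>0)\geq c\,\frac{l-k}n\,\min\Big(nNs^d,\frac N{N_*}\Big)\geq2c_0a .
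$$
Given the path of particle $1$, the events $O_j$ are independent. By Chernoff's bound,
and since $l-k\geq a$, we obtain unconditionally
\begin{equation}\label{many}
\PP(\Na<c_0a)\leq e^{-(l-k)/8}+e^{-c_0a/4}\leq2e^{-c_1a}.
\end{equation}

Next we use each meeting to exchange labels. On $O_j$, let $p$ be the first meeting
date in $[k,l)$, and exchange the positions of particles $1$ and $j$ at all dates after
$p$. The first meeting date is unchanged. So this map is an involution of $O_j$, and it
preserves Lebesgue measure on the space of $N$ paths. It changes the density of the
system by the factor
$$
\frac{H(\xi^1_p,\xi^j_{p+1})\,H(\xi^j_p,\xi^1_{p+1})}
{H(\xi^1_p,\xi^1_{p+1})\,H(\xi^j_p,\xi^j_{p+1})},
$$
which lies in an interval $[1/C_0,C_0]$ by~(\ref{heat}). The map leaves $\xi^1_k$,
$\Xi_0$ and all the sets $\Theta^\Gamma_{p'}$ unchanged. It therefore preserves the
probability vector $\mu=\Pi_{k,l}(\xi^1_k,\cdot)$, while it exchanges $\xi^1_l$ and
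$\xi^j_l$. For $t>0$ it follows that
$$
\PP(O_j,\ \mu(\xi^1_l)>t)\leq C_0\,\PP(\mu(\xi^j_l)>t).
$$
Let $P=\PP(\mu(\xi^1_l)>t)$. By~(\ref{post}), $P=\E\sum_y\mu(y)1_{\mu(y)>t}$. Summing
over $j$ gives
$$
c_0a\,\big(P-\PP(\Na<c_0a)\big)\leq\E\big(\Na\,1_{\mu(\xi^1_l)>t}\big)
\leq C_0\,\E\,\#\{y:\mu(y)>t\}\leq\frac{C_0}t\,P .
$$
With $t=2C_0/(c_0a)$ we get $P\leq2\,\PP(\Na<c_0a)$. Since
$q_{k,l}\leq t+\sum_y\mu(y)1_{\mu(y)>t}$, the lemma follows from~(\ref{many}).
\end{proof}

We come to the main convergence result.

\begin{thm}\label{main}
In the Brownian model without selection, let $\kappa=n\wedge(N/N_*)\geq2$. For all
$f\in\La$, the localized scheme satisfies
$$
0\leq\bias(W,f)\leq\E\,\big|(\widehat v_0-v_0)(\xi^1_0)\big|\leq
C\,\frac{\log\kappa}{\sqrt\kappa}.
$$
\end{thm}

\begin{proof}
We apply~(\ref{rob2}), with $J$ consisting of $n$ and the multiples of
$\lceil n/\kappa\rceil$ in $[0,n]$. This set has at most $\kappa+2$ elements, and its
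gaps are at most $2n/\kappa$. We use twice the following standard fact. If at most
$\kappa+2$ variables $R_j$ satisfy $\E e^{tR_j}\leq Ce^{\sigma^2t^2}$ for all $t\geq0$,
then $\E\max_jR_j\leq C\sigma\sqrt{\log\kappa}$.

Given $\Fa_l$, the variable $D^i_{l+1}$ is a centred, $Cn^{-1/2}$-Lipschitz function of
$Z^i_{l+1}$. Gaussian concentration gives
\begin{equation}\label{subg}
\E\big(e^{tD^i_{l+1}}\,|\,\Fa_l\big)\leq e^{Ct^2/n}\qquad(t\in\mathbb R).
\end{equation}
By Doob's inequality, the oscillation $R_j$ of $S$ over a gap of $J$ satisfies
$\E e^{tR_j}\leq Ce^{Ct^2/\kappa}$. So the last term of~(\ref{rob2}) is at most
$C\sqrt u$, where $u=(\log\kappa)/\kappa$.

Now fix $k$. By~(\ref{onestep}), $\E(D^i_{l+1}\,|\,\Ga_l)$ is the value at $\xi^i_l$ of
the $\Ma_n$-measurable function $(W_{l+1}-Q)(v_{l+1})$. Hence~(\ref{post}) gives
$$
U_k=\sum_{l=k}^{n-1}T_l,\qquad
T_l=\E\Big(\sum_{i=1}^Nw^i_lD^i_{l+1}\,\Big|\,\Ga_l\Big),\qquad
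w^i_l=L_kW_{k,l}(\xi^1_k,\xi^i_l).
$$
The coefficients are $\Fa_l$-measurable, and $\sum_i(w^i_l)^2\leq q_{k,l}$ because
$G\leq1$. By~(\ref{local}), $T_l$ is $\Fa_{l+1}$-measurable. Jensen's inequality,
conditional independence and~(\ref{subg}) give
$\E(e^{tT_l}\,|\,\Fa_l)\leq e^{Ct^2q_{k,l}/n}$. Therefore
\begin{equation}\label{expo}
\E\exp(tU_k-Ct^2\Sigma_k)\leq1\quad(t\in\mathbb R),\qquad\mbox{where}\quad
\Sigma_k=\frac1n\sum_{l=k}^{n-1}q_{k,l}.
\end{equation}

The dates with $l-k<4nu/c_1$ contribute at most $4u/c_1+1/n\leq Cu$ to $\Sigma_k$. For
the other dates we use Lemma~\ref{track}, in which $e^{-c_1a}\leq\kappa^{-4}$, together
with
$$
\sum_{4nu/c_1\leq j\leq n}\frac{C_1}{\kappa j}\leq Cu .
$$
We obtain $\E(\Sigma_k-C_2u)^+\leq4\kappa^{-4}$. The event
$\Omega_k=\{\Sigma_k\leq(C_2+1)u\}$ thus satisfies $\PP(\Omega_k^c)\leq C\kappa^{-3}$.

By~(\ref{expo}), $\E\exp(t|U_k|1_{\Omega_k})\leq3e^{Cut^2}$. Also
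$\E U_k^2\leq\E S_n^2\leq2$, as in the proof of Theorem~\ref{general}. Consequently
$$
\E\max_{k\in J}|U_k|\leq C\sqrt{u\log\kappa}+\sum_{k\in J}\|U_k\|_2\,\PP(\Omega_k^c)^{1/2}
\leq C\,\frac{\log\kappa}{\sqrt\kappa}.
$$
Inserting both bounds in~(\ref{rob2}) proves the theorem.
\end{proof}

\section{Bias analysis}

From now on we work in the Brownian model, and $W$ denotes arbitrary unbiased weights.
By a monotone class argument, (\ref{unb}) extends to nonnegative test functions that
also depend on $\Fa_k$. By iteration,
\begin{equation}\label{iter}
\E\big(W_{k,l}(\phi)(\xi^i_k)\,|\,\Fa_k\big)=Q_{k,l}(\phi)(\xi^i_k),\qquad
\E\big(W_{k,l}(1)(\xi^i_k)\,|\,\Fa_k\big)\leq1 .
\end{equation}

We start with independent paths. The next lemma says that unbiased weights are unlikely
to move much mass off a path before it has come close to another one.

\begin{lem}\label{stuck}
Consider the system without selection, and let $\beta>0$ and $\Lambda\geq1$. There exist
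$\delta\in(0,1]$ and $n_0\geq1/\delta$ such that, for $n\geq n_0$, $N\leq\Lambda N_*$
and $m=\lfloor\delta n\rfloor$, all unbiased weights satisfy
$$
\PP\big(W_{0,m}(\xi^1_0,\Xi_m\setminus\{\xi^1_m\})>\beta\big)\leq\tfrac14 .
$$
If $d\geq3$, one can take $\delta=c_\beta/\Lambda$ and $n_0=1/\delta$, where $c_\beta$
depends only on $\beta$ and $d$.
\end{lem}

\begin{proof}
We may assume $N\geq2$. Put
$\pi(\rho)=\PP(n^{-1/2}|Z_1|\geq\rho/2)\leq Ce^{-n\rho^2/16}$, and
$$
\rho_k=\min_{j\geq2}|\xi^j_k-\xi^1_k|,\qquad
e_k=\sum_{j\geq2}\pi(|\xi^j_k-\xi^1_k|),\qquad
w_k=\prod_{p<k}W_{p+1}(\xi^1_p,\xi^1_{p+1}).
$$
Choose $t>0$ with $t+16t/\beta\leq1/8$. Suppose for the moment that
\begin{equation}\label{far}
\PP\Big(\sum_{k<m}e_k>t\Big)\leq\frac1{16}.
\end{equation}
Let $\chi_k$ be the indicator of $\{w_k\leq16,\ e_0+\dots+e_k\leq t\}$. It is
$\Fa_k$-measurable, and $\sum_k\chi_ke_k\leq t$. Since $w$ is a nonnegative
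supermartingale starting from $1$, all the $\chi_k$ with $k<m$ equal one outside an
event of probability $1/8$.

Given $\Fa_k$, the probability that some particle $j\geq2$ moves by at least
$|\xi^j_k-\xi^1_k|/2$ is at most $e_k$. So, outside an event of probability $t$, this
occurs at no date with $\chi_k=1$. Outside these two events, every $\xi^j_{k+1}$ with
$j\geq2$ and $k<m$ is at distance at least $\rho_k/2$ from $\xi^1_k$. Split the paths
of the mesh according to the first date at which they leave particle~$1$. The mass to
be bounded is then at most
$$
R=\sum_{k<m}\chi_kw_k\sum_{y\in\Xi_{k+1}}W_{k+1}(\xi^1_k,y)\,
1_{|y-\xi^1_k|\geq\rho_k/2}\;W_{k+1,m}(1)(y).
$$
By~(\ref{unb}) and~(\ref{iter}), $\E R\leq16\,\E\sum_k\chi_k\pi(\rho_k)\leq16t$. The
probability in the lemma is therefore at most $1/8+t+16t/\beta\leq1/4$.

It remains to ensure~(\ref{far}). The walk $\zeta=\xi^2-\xi^1$ has uniform marginals.
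With $T=\sum_{k<m}\pi(|\zeta_k|)$, the left side of~(\ref{far}) is at most
$N\,\E(1\wedge T)/t$. If $d\geq3$, then $\E T\leq Cmn^{-d/2}\leq C\delta/N_*$, and
$\delta=c_\beta/\Lambda$ is suitable.

If $d\leq2$, let $B$ be the ball of radius $n^{-1/4}$ about $0$. Let $p$ be the
probability that $\zeta$ visits $B$ before time $m$. Count the visits before time $2m$,
and apply the Markov property at the first one. By~(\ref{heat}), for large $n$,
$$
2m\,|B|\geq c\,p\,|B|\sum_{\sqrt n\leq i\leq m/2}(n/i)^{d/2}.
$$
For fixed $\delta$ and large $n$, the sum is at least $cn\sqrt\delta$ if $d=1$, and at
least $cn\log n$ if $d=2$. In both cases, for large $n$,
$$
\E(1\wedge T)\leq p+n\,\pi(n^{-1/4})\leq C\sqrt\delta/N_* .
$$
So~(\ref{far}) holds when $\delta$ is small enough.
\end{proof}

\begin{thm}\label{lowfree}
Consider the Brownian model without selection. For every $\Lambda\geq1$ there exist
$c_\Lambda>0$ and $n_\Lambda$ such that, for each $n\geq n_\Lambda$, some $f\in\La$
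satisfies
$$
\bias(W,f)\geq c_\Lambda
$$
for all $N\leq\Lambda N_*$ and all unbiased weights $W$. If $d\geq3$, one can take
$c_\Lambda=c/\sqrt\Lambda$ and $n_\Lambda=C\Lambda$.
\end{thm}

\begin{proof}
For $1\leq m\leq n$, let $j=\lceil\sqrt{n/m}\,\rceil$ and
$\phi(x)=j^{-1}(\cos2\pi jx_1)^+$, where $x_1$ is the first coordinate. The standard
deviation $\sqrt{m/n}$ is at least one period of $\phi$. Hence
$Q_{0,m}(\phi)\geq2\beta/j$, with $\beta>0$ depending only on $\|V\|$. Take $m$ from
Lemma~\ref{stuck} for this $\beta$.

Set $f_k=c_3Q_{k,m}(\phi)$ for $k\leq m$ and $f_k=0$ for $k>m$, with $c_3$ small enough
that $f\in\La$. Then $v_0=f_0$ and $\widehat v_0\geq f_0\vee W_{0,m}(f_m)$.
By~(\ref{iter}),
$$
\bias(W,f)\geq\E\,\big(f_0-W_{0,m}(f_m)\big)^+(\xi^1_0).
$$
We have $\phi(\xi^1_m)=0$ with probability $1/2$. By Lemma~\ref{stuck},
$W_{0,m}(\phi)(\xi^1_0)\leq\beta/j$ with probability at least $1/4$. The bias is thus at
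least $c_3\beta/(4j)\geq c\sqrt\delta$.
\end{proof}

Theorems~\ref{main} and~\ref{lowfree} give the first line of the table in the
introduction. Taking $\Lambda=N/N_*$ gives the rate announced there for $d\geq3$.

We turn to the system with selection. Arbitrary weights might steer the mass towards
particles that have neighbours. To exclude this, we need a statement about every path
of the mesh. We first check that selection does not create large clusters.

\begin{lem}\label{count}
In the system with selection, for $n\geq C$, $k\leq n$ and every ball $B$ of radius at
most $c$,
$$
\E\,2^{\#(\Xi_k\cap B)}\leq e^{CN|B|}.
$$
\end{lem}

\begin{proof}
Let $b=\|V\|e^{\|V\|}$. For $u\geq0$ we have
$$
\E(u(\xi^i_{k+1})\,|\,\Fa_k)\leq M(u)(\xi^i_k)+\frac b{nN}\sum_jM(u)(\xi^j_k).
$$
Define $u_0=1_B$ and $1+u_{j+1}=(1+M(u_j))\,e^{bM(u_j)/n}$. By conditional independence,
$$
\E\Big(\prod_i(1+u_j(\xi^i_{k+1}))\,\Big|\,\Fa_k\Big)\leq\prod_i(1+u_{j+1}(\xi^i_k)).
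$$
Hence the expectation in the lemma is at most $(1+\eta_0(u_k))^N$.

Put $a=e^{4b}$ and $a_j=\exp\big(\frac{2b}n\sum_{i=1}^j(1+a\|M^i(1_B)\|)\big)$.
By~(\ref{heat}), if the radius is small enough, then $a_j\leq a$ for all $j\leq n$. For
$n\geq ab$, we claim that $u_j\leq a_jM^j(1_B)$. If this holds for $j$, then
$y=M(u_j)\leq a_jM^{j+1}(1_B)\leq a$. So $e^{by/n}\leq1+2by/n$, and
$$
u_{j+1}\leq y\Big(1+\frac{2b}n(1+y)\Big)\leq a_{j+1}M^{j+1}(1_B).
$$
The claim follows by induction, and it gives $\eta_0(u_k)\leq a|B|$.
\end{proof}

Put $\ell=\lceil\log n\rceil$ and $r=\ell/\sqrt n$. A point of $\Xi_k$ is
\emph{isolated} if all other points of $\Xi_k$ are at distance more than $2r$. A
\emph{short path} is a sequence $x_k\in\Xi_k$, $0\leq k\leq n$, such that
$|x_{k+1}-x_k|\leq r$ for all $k$. We call a quantity negligible if it is $O(n^{-p})$
for every $p$. The probability that a given step is longer than $r$ is negligible.

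\begin{lem}\label{isolated}
Consider the system with selection, and fix $\alpha>0$. Let $\Omega$ be the event that
every short path is isolated at all but at most $\alpha n$ dates. Then $\PP(\Omega^c)$
is negligible, uniformly in $N\leq n^{d/2}(\log n)^{-14d}$.
\end{lem}

\begin{proof}
Let $m=\ell^{12}$. Take a grid of at most $Cn^{d/2}$ points such that every point of
the torus is within $r$ of the grid. For a grid point $z$, let $B$ and $B'$ be the
balls about $z$ of radii $2\ell mr$ and $3\ell mr$. Since $\ell mr=\ell^{14}/\sqrt n$,
we have $N|B'|\leq C$. By Lemma~\ref{count}, outside an event of negligible
probability, no ball $B'$ ever contains more than $\ell^2$ particles.

Fix $z$. For $k\geq m$, let $F_k\in\Fa_k$ be the event that $B'$ contains at most
$\ell^2$ particles at time $k-m$, and that $B$ contains two particles within $2r$ of
each other at time $k$. We claim that
\begin{equation}\label{pair}
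\PP(F_k\,|\,\Fa_{k-m})\leq C/\ell .
\end{equation}
Let $I$ be the set of labels present in $B'$ at time $k-m$, and assume $|I|\leq\ell^2$.
At each date, the probability that a given particle is rejected, or is picked as a
parent by a rejected particle, is at most $C/n$. So, except with probability
$C\ell^2m/n$, this happens to no member of $I$ between $k-m$ and $k$, and no particle
makes a step longer than $r$. In that case every particle in $B$ at time $k$ descends
from a particle in $B'$. Its label is then in $I$, and it has followed its free walk
since time $k-m$. By~(\ref{heat}), two such walks end within $2r$ of each other with
probability at most $Cr\sqrt{n/m}=C\ell^{-5}$. There are at most $\ell^4$ pairs, which
proves~(\ref{pair}).

Cut the dates from $m$ onwards into windows of $\ell m$ consecutive dates. This leaves
$o(n)$ dates uncovered. Cut each window into $m$ arithmetic progressions of length
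$\ell$ and difference $m$. By~(\ref{pair}), the probability that at least
$\alpha\ell/2$ of the events $F_k$ occur in a given progression is at most
$2^\ell(C/\ell)^{\alpha\ell/2}$, which is negligible. There are polynomially many grid
points and progressions, so we may discard all these events as well.

Now take a short path and a window. Choose $z$ within $r$ of the path at the start of
the window. During the window, the path and its $2r$-neighbourhood stay in $B$. So
$F_k$ occurs at each date $k$ at which the path is not isolated. These dates form at
most a fraction $\alpha/2$ of the window, and the lemma follows.
\end{proof}

\begin{thm}\label{lowsel}
Consider the Brownian model with selection, and assume $V\not\equiv0$. Let
$f_k=c_4Q_{k,n}(1)$, with $c_4=1/(1+\Lip(V))$, so that $f\in\La$. For $n\geq C$ and
$2\leq N\leq n^{d/2}(\log n)^{-14d}$, all unbiased weights satisfy
$$
\bias(W,f)\geq c .
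$$
\end{thm}

\begin{proof}
By homogeneity we may drop the factor $c_4$. Then $v_k=f_k\in[e^{-\|V\|},1]$ and
$f_n=1$. All the terms $o(1)$ below are uniform in $N$ and $W$.

Let $W^\circ_{k+1}(x,y)=W_{k+1}(x,y)1_{|x-y|\leq r}$, and put
$\mu_k=W^\circ_{0,k}(\xi^1_0,\cdot)$ and $T=\mu_n(1)$. For a short path $x$ starting
from $\xi^1_0$, write
$$
w(x)=\prod_{k<n}W_{k+1}(x_k,x_{k+1}),\qquad I(x)=\frac1n\sum_{k<n}V(x_k).
$$
The chain $X$ makes a step longer than $r$ with negligible probability. So, iterating
(\ref{unb}), we get
\begin{equation}\label{mass}
\E T=\eta_0(v_0)-o(1),\qquad
\E\sum_xw(x)I(x)=\E\big(I(X)e^{-I(X)}\big)-o(1)\geq2\alpha\|V\|-o(1),
\end{equation}
where $\alpha=e^{-\|V\|}\eta_0(V)/(2\|V\|)>0$. Let $\Omega$ be the event of
Lemma~\ref{isolated} for this $\alpha$, and let $t=\E(T1_{\Omega^c})$. Since
$\widehat v_0(\xi^1_0)\geq f_0(\xi^1_0)1_\Omega+T1_{\Omega^c}$, we have a first bound,
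\begin{equation}\label{first}
\bias(W,f)\geq t-o(1).
\end{equation}

Call $x\in\Xi_k$ a \emph{dead end} if no point of $\Xi_{k+1}$ is within $r$ of $x$. An
isolated point $x$ is a dead end if its particle is rejected, no particle picks it as a
parent, and no step is longer than $r$. A rejected particle picks $x$ with probability
at most $e^{\|V\|/n}/N$, and $N\geq2$. Given $\Fa_k$, and for large $n$, an isolated
point is therefore a dead end with probability at least
$$
(1-G(x))\big(\tfrac12-o(1)\big)\geq\frac{V(x)}{3n}.
$$
The row of $W^\circ_{k+1}$ at a dead end is zero. Hence
$\widehat v_k\geq W^\circ_{k+1}(\widehat v_{k+1})+f_k1_{\rm dead}$ on $\Xi_k$, and by
iteration
$$
\widehat v_0(\xi^1_0)\geq T+\sum_{k<n}\mu_k(f_k1_{\rm dead}).
$$
The measure $\mu_k$ is $\Fa_k$-measurable. Taking expectations, and then
using~(\ref{iter}) to extend the paths from time $k$ to time $n$, we get
\begin{align*}
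\bias(W,f)&\geq\frac cn\sum_{k<n}\E\,\mu_k(V1_{\rm isolated})-o(1)\\
&\geq c\,\E\sum_xw(x)\,\frac1n\sum_{k<n}(V1_{\rm isolated})(x_k)-o(1).
\end{align*}
On $\Omega$, the inner average is at least $I(x)-\alpha\|V\|$. Since $I\leq\|V\|$ and
$\E T\leq1$, (\ref{mass}) gives a second bound,
\begin{equation}\label{second}
\bias(W,f)\geq c\,\|V\|\,(\alpha-t)-o(1).
\end{equation}
We conclude by~(\ref{first}) if $t\geq\alpha/2$, and by~(\ref{second}) otherwise.
\end{proof}

\noindent{\bf Remarks.}
Theorems~\ref{upsel} and~\ref{lowsel} give the second line of the table. Suppose that
$V\not\equiv0$ and $N_*\ll N\leq n^{d/2}(\log n)^{-14d}$. Then independent paths
support a consistent, high biased scheme of linear cost, while the same number of
selected particles supports no unbiased weights with vanishing bias on $\La$.

We have not determined the power of $\log n$ in the critical size with selection, and
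the exponent $14d$ has not been optimized. Theorems~\ref{general} and~\ref{upsel} use
permanents of order $N$, so they bound the number of particles and not the running
time. The lower bounds do not apply to weights that give up~(\ref{unb}). Finally, $V$
is fixed as $n$ grows. Our results thus measure the cost of selection when exercise
dates are frequent, and do not contradict its benefit for very rare events at a fixed
number of dates.

\end{document}
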